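\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=3pt,topsep=5pt}
\title{The Cost of a Large Coefficient Radius\\in Offline Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

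\begin{abstract}
We study how the coefficient bound $B$ affects offline policy optimization when the action values of all policies are linear up to error $\eta$. Zheng (2026) obtains complexity polynomial in $\log B$ under occupancy coverage and asks whether this survives under covariance coverage. It does not. With horizon $H$, coverage coefficient $C$, three features and exact realizability, a learner needs $\Omega(CH^2B^2/\eps^2)$ trajectories unless it evaluates the features exponentially often. The same bound holds for polynomial-time learners given a circuit for the features, unless $\mathrm{NP}=\mathrm{RP}$, although unlimited access to the features removes $B$ entirely. For large $B$ the bound is tight up to logarithms, and the optimal misspecification error is $\Theta(H\sqrt C\eta)$. These results follow from one modulus that governs every coverage condition defined by concave functions of squared linear predictions. Covering the absolute moments of order $p\le2$ costs $B^p$. Covering all these orders at once still costs $\exp(\Theta(\sqrt{\log B}))$. Covering truncated second moments restores polynomial dependence on $\log B$, also under approximate realizability.
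\end{abstract}

\section{Introduction}
A linear function fitted to $n$ trajectories can be wrong in two ways. On typical state-action pairs its error is about $\eta+n^{-1/2}$. On a set of probability about $1/n$, which the data have missed, its error can be as large as the coefficient bound $B$. Occupancy coverage keeps this set rare under every policy, so the large error can be truncated. Covariance coverage controls only the mean square. It allows a large error on a rare state to reappear as a moderate error on a state that is visited all the time.

Zheng~\cite{zheng} gives an efficient algorithm for each of these two coverage models. Under occupancy coverage its costs are polynomial in $\log(2+B)$. Under covariance coverage it uses $\widetilde O(CH^3d(B^2+H^2d)\eps^{-2})$ trajectories and turns an approximation error $\eta$ into a loss $O(H\sqrt{Cd}\,\eta)$. Section~6 of that paper asks whether the second result can also be made logarithmic in $B$. We show that the factor $B^2$ is necessary, and we determine how it changes as the coverage condition is strengthened.

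Our construction has one action that is never logged and one state that is rarely logged. The feature of the rare state supplies the coverage of the unlogged action, and it also determines whether that action is good. The answer is therefore contained in the feature map, but it is hard to locate without waiting for the state to appear in the data. A second, frequent state carries a signal too weak to detect. It supplies the coverage of the moments of small order.

For the upper bounds we show that the two kinds of error above are the only ones, even over many layers. Zheng's stopped returns, fitted by ridge regression, attain the optimal dependence on $B$ in all our examples. To obtain the exact rate under covariance coverage, we replace the confidence ellipsoid by the disagreement between two competing coefficient vectors. For large $B$, the covariance result of \cite{zheng} can thus be improved by a factor $Hd$ in samples and a factor $\sqrt d$ in misspecification, and by no more than that apart from logarithms. This second learner is not computationally efficient.

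\paragraph{Related work.}
Weisz, Gy\"orgy, and Szepesv\'ari~\cite{weisz} introduce state skipping. Tkachuk et al.~\cite{tws,tst} use it for trajectory data under occupancy coverage, with sample bounds logarithmic in $B$. The interval queries and the witness policy in Section~\ref{sec:upper} are due to Zheng~\cite{zheng}, whose own lower bound concerns only the exponent of $\eps$. The lower bounds for all-policy realizability in \cite{wfk,fksx} concern data that are not complete trajectories. Our rare state is modeled on Shamir's~\cite{shamir} lower bound of order $B^2/n$ for regression. That bound restricts the output to be linear, and nonlinear predictors escape it; see \cite{vz}. Here coverage moves the error to a frequent state, so the bound holds for every output policy. Amortila, Cao, and Krishnamurthy~\cite{ack} prove that misspecification is amplified by the square root of a Bellman transfer coefficient. The term $\sqrt C\eta$ in our lower bound is of this known type. We also use Selman's self-reduction argument~\cite{selman} and the idea, familiar from refereed games~\cite{fk}, that one honest player suffices.

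\section{Model and main results}\label{sec:model}
We use the model of \cite{zheng}. A layered Markov decision process has horizon $H$, measurable state spaces, a finite action set $\cA$, rewards in $[0,1]$, and a fixed initial distribution. Write $Q_h^\pi,V_h^\pi,V^\pi$ for the values of a Markov policy and $d_h^\pi$ for its state-action occupancy. The \emph{loss} of $\pi$ is $V^*-V^\pi$. The data are independent complete trajectories of an unknown Markov policy $b$, and $\mu_h=d_h^b$. Features $\phi_h(s,a)\in\R^d$ have Euclidean norm at most one. Logarithms are natural, and $c$ is a universal constant whose value may change.

\begin{assumption}[Approximate all-policy realizability]\label{ass:real}
For known $B\ge1$ and $\eta\in[0,1]$, each deterministic Markov policy $\pi$ and layer $h$ admit a vector $\theta$ with $\norm\theta\le B$ and $\sup_{s,a}|Q_h^\pi(s,a)-\phi_h(s,a)^\top\theta|\le\eta$.
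\end{assumption}
By \cite[Lemma~2.3]{zheng}, the same then holds for randomized Markov policies.

Call $g:[0,\infty)\to[0,\infty)$ a \emph{gauge} if it is concave and nondecreasing, with $g(0)=0$ and $g(x)>0$ for $x>0$. Every gauge satisfies
\begin{equation}\label{eq:gauge}
g(x+x')\le g(x)+g(x'),\qquad \min\{1,k\}\,g(x)\le g(kx)\le\max\{1,k\}\,g(x).
\end{equation}

\begin{assumption}[$\cG$-coverage]\label{ass:cov}
For a nonempty family $\cG$ of gauges and a number $C\ge1$,
\[
\E_{d_h^\pi}\,g\bigl((\phi_h^\top y)^2\bigr)\le C\,\E_{\mu_h}\,g\bigl((\phi_h^\top y)^2\bigr)
\]
for all $g\in\cG$, all $y\in\R^d$, all layers $h$, and all deterministic Markov policies $\pi$.
\end{assumption}
The gauge $g(x)=x$ gives \emph{covariance coverage}. For $0<p\le2$, the gauge $x^{p/2}$ gives \emph{coverage of order $p$}. The family of all these powers gives \emph{all-moment coverage}, and $\min\{1,x\}$ gives \emph{truncated coverage}. Occupancy coverage, $d_h^\pi\le C\mu_h$, implies each of them.

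A \emph{query learner} accesses the features by evaluating them at pairs of its choice, as in \cite{zheng}. Its number of evaluations is bounded by some function of the parameters and $|\cA|$, and its computation is unrestricted. A \emph{circuit learner} receives a Boolean circuit that computes the features. Both may be randomized and may return any Markov policy. Their costs include computing the action probabilities of that policy at one state per layer.

Our bounds are expressed through the modulus
\begin{equation}\label{eq:tau}
\tau(\gamma;r,\rho)=\min\left\{1,\ C\inf_{g\in\cG,\ t>0}\frac{g(tr^2)+\rho\,g(tB^2)}{g(t\gamma^2)}\right\},
\qquad \cT(r,\rho)=\int_0^H\tau(\gamma;r,\rho)\,d\gamma .
\end{equation}
Suppose that under $\mu_h$ an error has size $r$, except for size $B$ with probability $\rho$. Then $\tau$ is the best bound that coverage and Markov's inequality give for the probability of an error $\gamma$ under another policy. It is nonincreasing in $\gamma$, nondecreasing in $r$ and $\rho$, and equal to one for $\gamma\le r$. Using also \eqref{eq:gauge},
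\begin{equation}\label{eq:scale}
\cT(r,\rho)\ge\min\{r,H\},\qquad \tau(\gamma;kr,k^2\rho)\le k^2\,\tau(\gamma;r,\rho)\quad(k\ge1).
\end{equation}

\begin{theorem}[Lower bound for every coverage family]\label{thm:lower}
Fix $\cG$, $C\ge2$, $H\ge1$, $B\ge3H$, $\eta\in[0,1]$, $n\ge1$, and $\gamma\in(0,1]$. Put
\[
L=2^{-12}H\gamma\,\tau(\gamma;\eta+n^{-1/2},1/n).
\]
For each $m$ there is a family of instances satisfying Assumptions~\ref{ass:real} and~\ref{ass:cov}, with $d=3$, two actions, and $2^m+3$ states per layer, such that the following hold.
\begin{enumerate}
\item Every learner with $n$ trajectories and at most $2^m/20$ feature evaluations has, on some instance, loss at least $L$ with probability at least $1/5$.
\item Let $B,\eta,\gamma,\sqrt n$ be rational. Unless $\mathrm{NP}=\mathrm{RP}$, the same conclusion holds, for some $m$, for every circuit learner with $n$ trajectories and running time polynomial in the circuit size.
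\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bounds with the same modulus]\label{thm:upper}
Let Assumptions~\ref{ass:real} and~\ref{ass:cov} hold, let $0<\delta<1$, and put $\Lambda=d\log(2+Bn)+\log(2H/\delta)$. Each of the following query learners has loss at most $cH\,\cT(r,\Lambda/n)$ with probability at least $1-\delta$.
\begin{enumerate}
\item The ridge learner has $r=\sqrt\Lambda\,(\eta+H\sqrt{\Lambda/n})$. It uses $Hn$ trajectories and a number of arithmetic operations polynomial in $H,d,n,|\cA|$.
\item The game learner has $r=\eta+H\sqrt{H\Lambda/n}$. It uses $n$ trajectories.
\end{enumerate}
\end{theorem}

To compare the theorems, let $\Gamma_n=\sup_{\gamma\le1}\gamma\,\tau(\gamma;\eta+n^{-1/2},1/n)$. Splitting the integral at $n^{-1/2}$ and at $1$ gives $\cT(\eta+n^{-1/2},1/n)\le(H+\log n)\Gamma_n$. Thus, for every $\cG$, a loss of order $H\Gamma_n$ is unavoidable with $n$ trajectories, and $\widetilde O(H^3d)\cdot n$ trajectories achieve it up to a factor $O(H+\log n)$. For covariance coverage the match is closer.

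\begin{corollary}[Exact rate under covariance coverage]\label{cor:cov}
Let $\cG=\{x\mapsto x\}$, $C\ge2$, $d\ge3$, and $B\ge3H$. Every query learner with $n$ trajectories has, on some instance and with probability at least $1/5$, loss at least
\[
2^{-12}H\min\left\{1,\sqrt{C(\eta^2+B^2/n)}\right\}.
\]
With probability at least $1-\delta$, the game learner has loss at most
\[
cH\sqrt{C\left(\eta^2+\frac{B^2\log(2dH/\delta)+H^3\Lambda}{n}\right)}.
\]
\end{corollary}
In particular, for $\eta=0$, $B^2\ge9H^3d$, and $\eps\le2^{-13}H$, the sample complexity is $\widetilde\Theta(CH^2B^2/\eps^2)$.

\begin{corollary}[Radius dependence]\label{cor:radius}
Fix $H$, $d\ge3$, $C\ge2$, and $0<\eps\le2^{-13}H$, and put $K=2^{-13}CH/\eps$. Let $N(B)\ge1$ be the least number of trajectories with which a query learner has loss at most $\eps$ with probability $9/10$ on every instance. As $B\to\infty$, the following hold.
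\begin{enumerate}
\item With $\eta=0$ and coverage of order $p$, or of all orders in $[p,2]$,
\[
C(2^{-13}HB/\eps)^p\le N(B)\le O(B^p\log^2B).
\]
\item With $\eta=0$ and all-moment coverage,
\[
\sqrt{2\log K\log B}\le\log N(B)\le(1+o(1))\sqrt{2\log(cHK)\log B}.
\]
If instead $0<\eta<1$, then $N(B)\ge B^{\log K/\log(1/\eta)}$.
\item With truncated coverage, the loss bound of the ridge learner is $cH\sqrt{C\Lambda}\,(\eta+H\sqrt{\Lambda/n})$. It depends on $B$ only through $\log(2+B)$.
\end{enumerate}
All three upper bounds are attained by the ridge learner.
\end{corollary}

\begin{corollary}[Weak NP-hardness]\label{cor:np}
Unless $\mathrm{NP}=\mathrm{RP}$, no circuit learner with running time polynomial in $\log B$ and the circuit size has loss at most $2^{-13}$ with probability $9/10$ on every instance. This holds already for $H=1$, $d=3$, $C=2$, $\eta=0$, and all-moment coverage.
\end{corollary}

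\section{Construction: one unlogged action and one rare state}\label{sec:construction}
Fix the parameters of Theorem~\ref{thm:lower}. Write $r=\eta+n^{-1/2}\le2$ and $\tau=\tau(\gamma;r,1/n)$. Since $B\ge\gamma$, we have $\tau>0$. Choose a rational number
\[
\alpha\in[\tau/1024,\ \tau/512].
\]
An instance is specified by a sign $\sigma\in\{\pm1\}$, a nonempty set $F\subseteq\{0,1\}^m$ of \emph{marked tags}, and one tag $x^*\in F$. The states are a choice state $s_c$, an anchor $s_a$, a weak-signal state $s_w$, and the tags $x\in\{0,1\}^m$. The state never changes along a trajectory. The actions are $0$ and $1$, and they differ only at $s_c$. The behavior policy always plays $0$. The features are the same at every layer.

\begin{center}
\begin{tabular}{llll}
\toprule
Pair & Initial probability & Feature & Reward\\
\midrule
$(s_c,0)$ & $\alpha$ (for $s_c$) & $(1/2,\ 0,\ 0)$ & $1/2$ at every layer\\
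$(s_c,1)$ & & $(1/2,\ \gamma/B,\ 0)$ & $1/2+\sigma\gamma/2$ at every layer\\
$(s_a,\cdot)$ & $\beta$ & $(0,\ 0,\ 1/B)$ & $1/2$ at layer $H$\\
$(s_w,\cdot)$ & $\beta$ & $(0,\ r/(4B),\ 1/B)$ & $\mathrm{Ber}\bigl(\frac12+\frac{\sigma}{8\sqrt n}\bigr)$ at layer $H$\\
$(x,\cdot)$, $x\in F$ & $\mathbf 1\{x=x^*\}/(8n)$ & $(0,\ 1/2,\ -\sigma/2)$ & $0$\\
$(x,\cdot)$, $x\notin F$ & $0$ & $(0,\ 0,\ 0)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Here $\beta=(1-\alpha-1/(8n))/2\in[1/4,1/2]$, and unlisted rewards are zero. All features have norm at most one.

\begin{lemma}[Realizability]\label{lem:real}
Every instance satisfies Assumption~\ref{ass:real}.
\end{lemma}
\begin{proof}
Take $\theta=(2Q_h^\pi(s_c,0),\ \sigma B/2,\ B/2)$. Then $\norm\theta^2\le4H^2+B^2/2\le B^2$. The two actions at $s_c$ have the same continuation, so their values differ by $\sigma\gamma/2$, as do their linear predictions. The prediction is $1/2$ at $s_a$ and zero at every tag, and these values are exact. At $s_w$ it is $1/2+\sigma r/8$, which differs from the true value by $\eta/8$.
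\end{proof}

\begin{lemma}[Coverage at every scale]\label{lem:cov}
Every instance satisfies Assumption~\ref{ass:cov}.
\end{lemma}
\begin{proof}
Fix $g\in\cG$ and $y\in\R^3$, and put $z=y_2/B$. The predictions $\phi^\top y$ at $(s_c,0)$, $s_a$, $s_w$, and $x^*$ are, respectively,
\[
u=y_1/2,\qquad a=y_3/B,\qquad w=a+rz/4,\qquad v=B(z-\sigma a)/2.
\]
At $(s_c,1)$ the prediction is $u+\gamma z$. The behavior expectation equals $\alpha g(u^2)+E$, where
\[
E=\beta g(a^2)+\beta g(w^2)+\frac{g(v^2)}{8n}.
\]
We claim that
\begin{equation}\label{eq:key}
\tau\,g(\gamma^2z^2)\le128\,CE.
\end{equation}
If $|z|\le2|a|$, then $g(\gamma^2z^2)\le4g(a^2)\le16E$, which suffices. Otherwise $z\ne0$ and $|z-\sigma a|\ge|z|/2$, so $B^2z^2\le16v^2$. Moreover, $r^2z^2=16(w-a)^2\le32w^2+32a^2$. Taking $t=z^2$ in \eqref{eq:tau} and applying \eqref{eq:gauge} gives
\[
\tau\,g(\gamma^2z^2)\le C\left(g(r^2z^2)+\frac{g(B^2z^2)}n\right)
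\le C\left(32g(w^2)+32g(a^2)+\frac{16g(v^2)}n\right)\le128\,CE.
\]
This proves \eqref{eq:key}.

All policies have the same state marginals. Hence a deterministic policy has $d_h^\pi=\mu_h$ unless it plays $1$ at $s_c$ in layer $h$. In that case its expectation is
\[
\alpha g\bigl((u+\gamma z)^2\bigr)+E\le2\alpha g(u^2)+2\alpha g(\gamma^2z^2)+E
\le2\alpha g(u^2)+(1+C/2)E,
\]
by \eqref{eq:key} and $\alpha\le\tau/512$. Since $C\ge2$, this is at most $C(\alpha g(u^2)+E)$.
\end{proof}

\section{One reference law for both signs}\label{sec:lower}
For a policy $\pi$ put $A(\pi)=\sum_h\pi_h(1\mid s_c)$. Its loss is $\alpha\gamma(H-A(\pi))/2$ if $\sigma=1$, and $\alpha\gamma A(\pi)/2$ if $\sigma=-1$. Since $L\le H\alpha\gamma/4$,
\begin{equation}\label{eq:decode}
\text{loss less than }L\quad\Longrightarrow\quad\sigma\,\bigl(A(\pi)-H/2\bigr)>0.
\end{equation}
A successful learner therefore identifies $\sigma$. The next lemma shows that its data can be simulated without knowing $\sigma$.

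\begin{lemma}[Reference data]\label{lem:null}
There is a law $P_0$ of $n$ trajectories, independent of $\sigma,F,x^*$, whose total variation distance from the data law of every instance is at most $1/4$.
\end{lemma}
\begin{proof}
First replace each trajectory that starts at $x^*$ by the trajectory that starts at $s_a$. This changes the sample with probability at most $1/8$. Then change the mean of the terminal reward at $s_w$ to $1/2$, and call the resulting law $P_0$. Binary relative entropy satisfies $\operatorname{kl}(\frac12+\xi,\frac12)\le4\xi^2$, so the second change has relative entropy at most $n\beta\cdot4/(64n)\le1/32$. By Pinsker's inequality its total variation is at most $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Run the learner on data from $P_0$, and answer each feature query at a tag with the zero vector. Include the computation of $A(\widehat\pi)$ in the run, and enforce the query budget. Some tag $x^*$ is queried with probability at most $1/20$. For one of the two signs $\sigma$, the right side of \eqref{eq:decode} holds with probability at most $1/2$.

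Consider the instance $(\sigma,\{x^*\},x^*)$. Supplying its true features changes the run only if $x^*$ is queried. Supplying its true data then changes any probability by at most $1/4$. By \eqref{eq:decode}, the loss is less than $L$ with probability at most $1/2+1/20+1/4=4/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Suppose that a polynomial-time circuit learner has loss less than $L$ with probability greater than $4/5$ on every instance. Given the true feature circuit and data from $P_0$, it identifies $\sigma$ with probability greater than $4/5-1/4=0.55$. The law $P_0$ has rational probabilities, so it can be sampled efficiently to total variation $0.01$. A majority vote over $O(\log(2m))$ runs identifies $\sigma$ with error at most $1/(3m)$.

Let $\Phi$ be a Boolean formula in $m$ variables. We choose an assignment one bit at a time. At step $i$, mark the tags that satisfy $\Phi$ and agree with the $i-1$ bits already chosen. Give a marked tag $x$ the feature $(0,1/2,-(-1)^{x_i}/2)$, and keep all other features as in the table. A circuit for this map can be built in polynomial time. Run the majority vote on it, with the learner's time bound enforced, and choose the bit $x_i$ for which $(-1)^{x_i}$ is the returned sign.

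Assume that some tag is marked. If all marked tags have the same $i$th bit, the circuit is the feature map of one of our instances, and the vote returns that bit with error at most $1/(3m)$. If both bits occur, either choice leaves a marked tag for the next step. Thus a satisfiable formula yields a satisfying assignment with probability at least $2/3$. Checking the final assignment gives an RP algorithm for satisfiability.
\end{proof}

\section{Stopped returns and matching upper bounds}\label{sec:upper}
Both learners use the following form of \cite[Lemmas~4.1, 4.2, and~5.1]{zheng}, adapted to an arbitrary target policy. Appendix~\ref{app} collects the concentration bounds.

\subsection{The witness for a target policy}
Suppose that each layer has a prediction $q_h(s,a)$, a width $W_h(s)\ge0$, and a deterministic decision rule $\pi_h$. Call $s$ a \emph{stopping state} if the interval
\[
I_h(s)=\bigl[\min_aq_h(s,a)+W_h(s),\ \max_aq_h(s,a)-W_h(s)\bigr]
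\]
is nonempty. At such a state let $v_h(s)$ be the point of $I_h(s)$ nearest to $q_h(s,\pi_h(s))$, clipped to $[0,H-h+1]$. Along a logged trajectory set $R_0=0$, $Y_H=R_H$, and
\[
Y_h=R_h+\begin{cases}v_{h+1}(S_{h+1}),&S_{h+1}\text{ is a stopping state},\\ Y_{h+1},&\text{otherwise},\end{cases}
\qquad 0\le h<H.
\]
All labels lie in $[0,H]$.

We define validity and a witness policy $\bar\pi$ by backward recursion. The empty suffix is valid. A suffix starting at $h$ is \emph{valid} if the suffix starting at $h+1$ is valid and $|q_h-Q_h^{\bar\pi}|\le W_h$ at every pair. Here $Q_h^{\bar\pi}$ depends only on the later layers of $\bar\pi$. Validity places $I_h(s)$ inside $[\min_aQ_h^{\bar\pi}(s,a),\max_aQ_h^{\bar\pi}(s,a)]$, so clipping has no effect. At a stopping state, let $\bar\pi_h$ mix a minimizing and a maximizing action so that $V_h^{\bar\pi}(s)=v_h(s)$. Elsewhere let $\bar\pi_h=b_h$.

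\begin{lemma}[Witness identities]\label{lem:witness}
If the suffix starting at $h+1$ is valid, then $\E[Y_h\mid S_h,A_h]=Q_h^{\bar\pi}(S_h,A_h)$. If the whole sequence is valid, then $\E Y_0=V^{\bar\pi}$ and
\[
|V^\pi-V^{\bar\pi}|\le\sum_h\E_\pi\min\{H,4W_h(S_h)\}.
\]
If moreover $\pi$ is greedy for $q$, then $V^*-V^{\bar\pi}\le\sum_h\E_{\pi^*}\min\{H,4W_h(S_h)\}$, where $\pi^*$ is a deterministic optimal policy.
\end{lemma}
\begin{proof}
The mean identities follow by backward induction, since $V_{h+1}^{\bar\pi}$ equals $v_{h+1}$ at stopping states and is the $b$-average of $Q_{h+1}^{\bar\pi}$ elsewhere.

At a stopping state, $v_h(s)$ is within $W_h(s)$ of $q_h(s,\pi_h(s))$, and hence within $2W_h(s)$ of $Q_h^{\bar\pi}(s,\pi_h(s))$. For greedy $\pi$ it equals $\max_aq_h-W_h$, so it is also within $2W_h(s)$ of $\max_aQ_h^{\bar\pi}(s,a)$. At any other state, the range of $q_h(s,\cdot)$ is below $2W_h(s)$, so the range of $Q_h^{\bar\pi}(s,\cdot)$ is below $4W_h(s)$. All true values lie in $[0,H]$. Insert these bounds into
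\[
V^{\pi'}-V^{\bar\pi}=\sum_h\E_{\pi'}\bigl[Q_h^{\bar\pi}(S_h,A_h)-V_h^{\bar\pi}(S_h)\bigr]
\]
with $\pi'=\pi$ and with $\pi'=\pi^*$.
\end{proof}

In the next two subsections, $X$ is the $n\times d$ matrix of logged features at the current layer, $Y$ is the vector of its labels, and $P$ is the orthogonal projection onto the column space of $X$.

\subsection{The ridge learner}
Put $r_0=\eta+c_0H\sqrt{\Lambda/n}$, with $c_0\ge1$ a large universal constant, and $\lambda=nr_0^2/B^2$. Process the layers backward, using a fresh block of $n$ trajectories for each. At layer $h$ compute $G=\lambda I+X^\top X$ and $\widehat\theta=G^{-1}X^\top Y$, and set
\[
q_h=\phi_h^\top\widehat\theta,\qquad u_h(s,a)=2\sqrt n\,r_0\norm{\phi_h(s,a)}_{G^{-1}},\qquad W_h(s)=\eta+\max_au_h(s,a).
\]
Let $\pi_h$ be greedy for $q_h$, and return $\pi$. The choice of $\lambda$ ensures $u_h\le2B$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
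Condition on the later blocks and suppose that their suffix is valid. Let $\theta$ represent $Q_h^{\bar\pi}$ as in Assumption~\ref{ass:real}. By Lemmas~\ref{lem:witness} and~\ref{lem:conc}(a), with probability at least $1-\delta/(2H)$ we have $\norm{P(Y-X\theta)}\le\sqrt n\,r_0$. Since $XG^{-1}X^\top\preceq P$,
\[
\norm{\widehat\theta-\theta}_G\le\norm{P(Y-X\theta)}+\sqrt\lambda\,B\le2\sqrt n\,r_0.
\]
By Cauchy--Schwarz, the suffix starting at $h$ is valid. Since $\lambda\ge B^{-2}$, Lemma~\ref{lem:conc}(c) also gives
\[
\E_{\mu_h}\min\{1,\norm{\phi_h}_{G^{-1}}^2\}\le c\Lambda/n
\]
with the same probability. A union bound over the first failure shows that both statements hold at all layers with probability at least $1-\delta$.

Fix $g\in\cG$ and $t>0$. Use Jensen's inequality where $\norm{\phi_h}_{G^{-1}}\le1$, and use $u_h\le2B$ on the remaining set, which has probability at most $c\Lambda/n$. This gives
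\begin{equation}\label{eq:ridge-mu}
\E_{\mu_h}g(tu_h^2)\le g(ct\Lambda r_0^2)+\frac{c\Lambda}{n}\,g(tB^2).
\end{equation}
To transfer this bound, let $y$ be a centered Gaussian vector with covariance $4tnr_0^2G^{-1}$. At each pair, $(\phi_h^\top y)^2$ has the law of $tu_h^2Z^2$ for a standard normal $Z$. Since $\E\min\{1,Z^2\}>1/2$, inequality \eqref{eq:gauge} and Jensen's inequality give
\[
\tfrac12g(tu_h^2)\le\E_y\,g\bigl((\phi_h^\top y)^2\bigr)\le g(tu_h^2).
\]
Let $\pi'$ be any deterministic policy. Apply Assumption~\ref{ass:cov} to the policy that follows $\pi'$ before layer $h$ and then maximizes $u_h$, and average over $y$. We obtain
\[
\E_{\pi'}\,g\bigl(t\max_au_h(S_h,a)^2\bigr)\le2C\,\E_{\mu_h}g(tu_h^2).
\]
Markov's inequality, \eqref{eq:ridge-mu}, and the infimum over $g,t$ yield
$\Pbb_{\pi'}\{\max_au_h>\gamma\}\le c\,\tau(\gamma;r,\Lambda/n)$.
Integrating and using \eqref{eq:scale} gives $\E_{\pi'}\min\{H,4W_h\}\le c\,\cT(r,\Lambda/n)$. Lemma~\ref{lem:witness} completes the proof.
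\end{proof}

\subsection{The game learner}
The ridge width protects against a whole ellipsoid at every state, which costs a factor $\sqrt\Lambda$. Two coefficient vectors already give a valid width if one of them is accurate. The learner does not need to know which one.

Let $\Theta$ be an $n^{-1/2}$-net of the radius-$B$ ball, contained in the ball, with $|\Theta|\le(1+2B\sqrt n)^d$. Let $\Pi$ consist of the greedy policies of the sequences in $\Theta^H$. With $c_1$ a large universal constant, put
\[
\eta'=\eta+n^{-1/2},\qquad r_1=\eta'+c_1H\sqrt{H\Lambda/n}.
\]
For each $\pi\in\Pi$, consider the following finite game of perfect information on the single sample of $n$ trajectories. At layers $h=H,\ldots,1$, the moves already made determine the labels $Y$. A move $\theta\in\Theta$ is \emph{legal} if
\begin{equation}\label{eq:legal}
\norm{P(X\theta-Y)}\le\sqrt n\,r_1,\qquad\norm{X\theta}_\infty\le3H.
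\end{equation}
If no move satisfies \eqref{eq:legal}, all moves are declared legal. The maximizer chooses a legal $\theta_h$, and then the minimizer chooses a legal $\theta_h'$. These moves define
\[
q_h=\tfrac12\phi_h^\top(\theta_h+\theta_h'),\qquad
W_h(s)=\eta'+\tfrac12\max_a|\phi_h(s,a)^\top(\theta_h-\theta_h')|.
\]
The payoff is the sample mean of $Y_0$. The learner computes the value $\widehat V(\pi)$ of each game by exhaustive search, and returns a policy with the largest value. Training evaluates features only at logged states.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
We may assume $r\le H$, since otherwise \eqref{eq:scale} makes the claim trivial. Validity and the witness depend on $\pi$ and the moves, but not on the data. There are at most $(H+1)|\Theta|^{3H}\le e^{cH\Lambda}$ choices of a policy and a suffix. By Lemma~\ref{lem:conc}(a),(b) and Hoeffding's inequality, the following hold with probability at least $1-\delta/2$.
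\begin{itemize}
\item For every valid suffix starting at $h+1$, the vector of residuals $Y_h-Q_h^{\bar\pi}(S_h,A_h)$ has projection under $P$ of norm at most $c_1H\sqrt{H\Lambda}$.
\item For every valid full sequence, the payoff is within $r_1$ of $V^{\bar\pi}$.
\item For every $h$ and $\theta,\theta'\in\Theta$, put $D=|\phi_h^\top(\theta-\theta')|$. Both $f=\min\{1,D^2/(6H)^2\}$ and $f=\mathbf1\{D>6H\}$ satisfy $\E_{\mu_h}f\le2\widehat\E f+c\Lambda/n$, where $\widehat\E$ is the sample mean.
\end{itemize}

Either player can use the following \emph{honest strategy}: given a valid suffix, choose $\theta\in\Theta$ with $\sup|\phi_h^\top\theta-Q_h^{\bar\pi}|\le\eta'$. Assumption~\ref{ass:real} supplies such a move. It satisfies \eqref{eq:legal}, by the first event and $H+\eta'\le3H$. Whatever the opponent plays, the triangle inequality gives $|q_h-Q_h^{\bar\pi}|\le W_h$. Hence every play with an honest player is valid, and all its moves satisfy \eqref{eq:legal}.

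Fix such a play and a layer, and let $D=|\phi_h^\top(\theta_h-\theta_h')|\le2B$. By \eqref{eq:legal}, we have $\widehat\E D^2\le4r_1^2$, and $D\le6H$ on the sample. The third event and Jensen's inequality give, for all $g\in\cG$ and $t>0$,
\[
\E_{\mu_h}g(tD^2)\le g\bigl(t\,\E_{\mu_h}\min\{D^2,36H^2\}\bigr)+\mu_h\{D>6H\}\,g(4tB^2)
\le g(ctr^2)+\frac{c\Lambda}n\,g(tB^2).
\]
Apply Assumption~\ref{ass:cov} to the policy that follows $\pi$ before layer $h$ and then maximizes $D$. Markov's inequality gives $\Pbb_\pi\{\max_aD>\gamma\}\le c\,\tau(\gamma;r,\Lambda/n)$. By Lemma~\ref{lem:witness}, the second event, and \eqref{eq:scale}, the payoff is within
\[
e=cH\,\cT(r,\Lambda/n)
\]
of $V^\pi$. The maximizer can thus secure $V^\pi-e$, and the minimizer can secure $V^\pi+e$. It follows that $|\widehat V(\pi)-V^\pi|\le e$ for every $\pi\in\Pi$.

Finally, $\Pi$ contains a policy that is greedy for a uniform $\eta'$-approximation of $Q^{\pi^*}$, and its loss is at most $2H\eta'$. The returned policy has loss at most $2e+2H\eta'\le cH\,\cT(r,\Lambda/n)$.
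\end{proof}

\section{Radius dependence and scope}\label{sec:scope}
It remains to evaluate the modulus. The lower bounds extend to $d>3$ by adding zero coordinates, and they apply to every query learner by taking $m$ large.

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
For $\gamma=\min\{1,\sqrt{C(\eta^2+B^2/n)}\}$ we have $\tau(\gamma;\eta+n^{-1/2},1/n)=1$, which gives the lower bound. For the upper bound, add to the preceding proof the event of Lemma~\ref{lem:conc}(d) at every layer, with total failure probability $\delta/2$. In a play with an honest player it gives
\[
\E_{\mu_h}D^2\le8r_1^2+cB^2\log(2dH/\delta)/n.
\]
Covariance coverage gives $\E_\pi\max_aD\le(C\,\E_{\mu_h}D^2)^{1/2}$. Use this bound in Lemma~\ref{lem:witness}; the rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
For the gauge $x^{p/2}$, the ratio in \eqref{eq:tau} is $(r^p+\rho B^p)/\gamma^p$.

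We begin with the lower bounds, for which it suffices to show $L\ge2\eps$. For (a), take $\gamma=2^{13}\eps/H$. If $n\le C(B/\gamma)^p$, every order in $[p,2]$ has ratio at least $1/C$, so $\tau=1$ and $L=2\eps$. For (b), take $\gamma=1$. We need all ratios to be at least $1/K$. Suppose that $\log^2n\le2\log K\log B$. Then
\begin{equation}\label{eq:two-scales}
p\log n\le2\log K\ \Longrightarrow\ n^{-p/2}\ge1/K,\qquad
p\log n>2\log K\ \Longrightarrow\ B^p/n\ge1.
\end{equation}
Thus the weak signal accounts for the small orders and the rare state for the others. If $\eta>0$, put $p_0=\log K/\log(1/\eta)$. For $n\le B^{p_0}$, orders $p\le p_0$ have $\eta^p\ge1/K$, and larger orders have $B^p/n\ge1$.

For the upper bounds with $\eta=0$, put $k=n/(H\Lambda)^2$. The ridge learner has $r=k^{-1/2}$ and $\Lambda/n\le1/k$. For every covered order $p$, its loss is at most
\[
cH\int_0^H\min\bigl\{1,\ C(k^{-p/2}+B^p/k)\gamma^{-p}\bigr\}\,d\gamma .
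\]
For fixed $p$ this is at most $\eps$ once $k$ is a large enough constant multiple of $B^p$, which proves (a). For $p\le1/2$ it is at most $2cCH^2(k^{-p/2}+B^p/k)$. Put $K'=4cCH^2/\eps$ and choose
\[
\log k\ge\sqrt{2\log K'\log B}+4\log K',\qquad p=\frac{2\log K'}{\log k}\le\frac12.
\]
Then $k^{-p/2}=1/K'$ and $B^p/k\le1/K'$, so the loss is at most $\eps$. For the least such $n$ we have $\log n=\log k+O(\log\log B)$, which proves (b).

For (c), the choice $t=\gamma^{-2}$ gives $\tau\le C(r^2/\gamma^2+\rho)$, and hence $\cT(r,\rho)\le2\sqrt C\,r+CH\rho$. For the ridge learner the first term dominates when $n\ge C$. When $n<C$ the claimed bound is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
Pad the formula with unused variables so that its size is at most $m$. Take $B=2^m$ and $\gamma=1$. Let $n$ be a perfect square, polynomial in $m$, that bounds the learner's running time on the circuits of Section~\ref{sec:lower}. The learner reads at most $n$ trajectories. Here $K=2$, so \eqref{eq:two-scales} gives $\tau=1$ for all large $m$, and we may take $\alpha=1/512$. Then $L=2^{-12}$, and the reduction for Theorem~\ref{thm:lower}(b) still runs in polynomial time.
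\end{proof}

The restriction on feature access or running time cannot be dropped.

\begin{proposition}[Unlimited feature access]\label{prop:kw}
A learner with unrestricted access to the feature map attains Theorem~\ref{thm:upper} and the upper bound of Corollary~\ref{cor:cov} with $B$ replaced by $2H\sqrt d$.
\end{proposition}
\begin{proof}
By the Kiefer--Wolfowitz theorem~\cite{kw}, the closure of the feature set of a layer carries a probability measure whose second-moment matrix $M$ is invertible on the span of the features and satisfies $\phi^\top M^{-1}\phi\le d$ for every feature $\phi$. Work in this span, and replace $\phi$ by $M^{-1/2}\phi/\sqrt d$ and $\theta$ by $\sqrt d\,M^{1/2}\theta$. Predictions and Assumption~\ref{ass:cov} are unchanged, and the new features have norm at most one. A vector from Assumption~\ref{ass:real} has $|\phi^\top\theta|\le H+\eta\le2H$ on the whole feature set, so its new norm is at most $2H\sqrt d$.
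\end{proof}

The dependence on $B$ is therefore a computational cost, and its size relative to the information-theoretic sample complexity is unbounded. Two questions remain open. We do not know whether a polynomial-time learner attains the upper bound of Corollary~\ref{cor:cov}; the ridge learner loses polynomial factors in $H$ and $d$, and we have analyzed it only in the arithmetic model. For a general family $\cG$, our bounds also leave the exact powers of $H$ and $d$ undetermined.

\appendix
\section{Concentration bounds}\label{app}
\begin{lemma}\label{lem:conc}
Let $\phi_1,\ldots,\phi_n$ be the features of $n$ independent pairs with law $\mu$, and let $X$ and $P$ be as in Section~\ref{sec:upper}. For $x>0$, each of the following holds with probability at least $1-e^{-x}$.
\begin{enumerate}
\item If, given the pairs, $\xi_1,\ldots,\xi_n$ are independent and centered, each with range of length at most $H$, then $\norm{P\xi}^2\le2H^2(d\log5+\log2+x)$.
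\item For a fixed function $f$ with values in $[0,1]$, we have $\E_\mu f\le2\widehat\E f+2x/n$.
\item For fixed $\lambda>0$ and $G=\lambda I+X^\top X$,
\[
n\,\E_\mu\min\{1,\norm\phi_{G^{-1}}^2\}\le4d\log\bigl(1+n/(d\lambda)\bigr)+2x.
\]
\item With $a=28(x+\log(2d))/(3n)$, we have $\E_\mu[\phi\phi^\top]\preceq2X^\top X/n+aI$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the unit sphere of the column space has a $1/2$-net with at most $5^d$ points. The norm $\norm{P\xi}$ is at most twice the largest $|v^\top\xi|$ over this net. Apply Hoeffding's inequality at each point.

For (b), the multiplicative Chernoff bound gives $\widehat\E f\ge\E_\mu f-\sqrt{2x\,\E_\mu f/n}\ge\frac12\E_\mu f-x/n$.

Part (c) is the argument of \cite[Lemma~A.4]{zheng} with a general regularizer. Put $G_i=\lambda I+\sum_{j\le i}\phi_j\phi_j^\top$ and $z_i=\min\{1,\norm{\phi_i}^2_{G_{i-1}^{-1}}\}$, and let $\bar z_i$ be the conditional mean of $z_i$ given the earlier pairs. The matrix determinant lemma gives $\sum_iz_i\le2d\log(1+n/(d\lambda))$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\sum_{i\le j}(\bar z_i/2-z_i))$ is a supermartingale. Thus $\sum_i\bar z_i\le2\sum_iz_i+2x$ with probability at least $1-e^{-x}$. Finally, $G\succeq G_{i-1}$ implies $\E_\mu\min\{1,\norm\phi^2_{G^{-1}}\}\le\bar z_i$ for every $i$.

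Part (d) is trivial for $a>1$. For $a\le1$, \cite[Lemma~C.4]{zheng} states that $X^\top X/n\succeq\frac12\E_\mu[\phi\phi^\top]-\frac a2I$ except with probability $2d\exp(-3na/28)=e^{-x}$.
\end{proof}

\end{document}
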